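\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, esint}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\providecommand{\abs}[1]{\left|#1\right|}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

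\title[Sharp uniform rates for the entropic potentials]{Sharp uniform rates of convergence for the entropic potentials, with and without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the gradients of the entropic potentials converge to the Brenier map, uniformly on compact sets, for smooth positive densities on $\R^d$ with finite second moments and entropies. Without any further assumption the error is $O(\sqrt\epsilon)$. For $d\geq2$ this rate is optimal, even among arbitrarily small bounded perturbations of the Gaussian. If one of the two log-densities is concave outside a compact set, the error is $O(\epsilon)$, which is again optimal. Both bounds improve the rate $\epsilon^{1/(d+4)}$ of L\'opez-Rivera, under weaker hypotheses. Under his hypotheses we also identify the leading term.
\end{abstract}

\maketitle

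\section{Introduction}

\subsection{Optimal transport}
Let $\mu$ and $\nu$ be absolutely continuous probability measures on $\R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. By Brenier's theorem \cite{Bre91}, the problem
\[
\cC_0:=\inf_{\pi\in\Pi(\mu,\nu)}\int\frac12\abs{x-y}^2\,d\pi(x,y)
\]
has exactly one solution, which is carried by the graph of $T_0=\nabla\phi_0$ for a convex function $\phi_0$. We call $T_0$ the Brenier map and write $\psi_0:=\phi_0^*$ for the conjugate potential.

\subsection{Entropic optimal transport}
For $\epsilon>0$, a penalization by relative entropy leads to
\[
\cC_\epsilon:=\inf_{\pi\in\Pi(\mu,\nu)}\int\frac12\abs{x-y}^2\,d\pi(x,y)+\epsilon\,\Ent(\pi|\mu\otimes\nu).
\]
Its minimizer is the only coupling of the form
\begin{equation}\label{eq:gibbs}
d\pi_\epsilon(x,y)=\exp\Big(\frac{x\cdot y-\phi_\epsilon(x)-\psi_\epsilon(y)}{\epsilon}\Big)\,d\mu(x)\,d\nu(y),
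\end{equation}
see \cite{Nut21}. The entropic potentials $\phi_\epsilon\in L^1(\mu)$ and $\psi_\epsilon\in L^1(\nu)$ are determined up to opposite additive constants.

\subsection{The link between the two problems}
The map $\nabla\phi_\epsilon$ is widely used as a computable substitute for $T_0$, so one wants to know its error as $\epsilon\to0$. Qualitative convergence of the potentials is proved in \cite{NW22}, and rates for the gradients in $L^2(\mu)$ appear in \cite{PNW21,CPT23,MS23}. Rates for the sum $\phi_\epsilon\oplus\psi_\epsilon$ are given in \cite{GMS26}.

Write $d\mu=e^{-V}dx$ and $d\nu=e^{-W}dy$. Mulcahy and Pal \cite{MP26} recently proved the expansion
\begin{equation}\label{eq:MP}
\nabla\phi_\epsilon=\nabla\phi_0-\frac\epsilon2\nabla V+o(\epsilon)\quad\text{in }L^2(\mu).
\end{equation}
They assume that $\nabla^2V$ and $\nabla^2W$ both lie between positive multiples of the identity, and that the third and fourth derivatives of $\phi_0$ are bounded on $\R^d$. A formal derivation is in \cite{Mor24}, and the case $\mu=\nu$ is treated in \cite{AHMP25}.

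We are interested in the norm $\norm{u}_{K,\infty}:=\sup_K\abs u$, where $K$ is compact. L\'opez-Rivera \cite{LR25} considered smooth $V$ and $W$ such that
\begin{enumerate}[({A}1)]
\item $\nabla^2V\preccurlyeq\alpha I_d$ and $\nabla^2W\succcurlyeq\beta I_d$ on $\R^d$, for some $\alpha,\beta>0$;
\item $\mu$ satisfies a Poincar\'e inequality;
\item $\Ent(\mu):=-\int V\,d\mu$ is finite,
\end{enumerate}
and proved that
\begin{equation}\label{eq:LR}
\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq C\epsilon^{\frac1{d+4}}.
\end{equation}
He obtained the same exponent for the normalized potentials, and observed that the error is $O(\epsilon)$ for Gaussian marginals. Since then, regularity estimates independent of $\epsilon$ have been proved in \cite{BDG25,GK26}. In particular, Gvalani and Koch \cite{GK26} bound $\nabla^2\phi_\epsilon$ in the interior of the support, for compactly supported H\"older densities with a regular Brenier map. Interpolating such a bound with an $L^2$ rate still gives an exponent that deteriorates with $d$.

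\subsection{Main results}
Our standing assumption is the first of the following three.
\begin{enumerate}[({H}1)]
\item The functions $V,W\colon\R^d\to\R$ are smooth, and $\mu,\nu$ have finite second moments.
\item The entropies $\Ent(\mu)$ and $\Ent(\nu)$ are finite.
\item At least one of $\nabla^2V$, $\nabla^2W$ is positive semidefinite outside some compact set.
\end{enumerate}
All three hold in the setting of \cite{LR25}, because a Poincar\'e inequality gives finite moments, and log-concave measures have finite moments and entropy.

\begin{theorem}\label{thm:rates}
Assume (H1) and let $K\subseteq\R^d$ be compact. There is $C=C(K,\mu,\nu)$ such that:
\begin{enumerate}[(i)]
\item $\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq C\sqrt{\epsilon\log(1/\epsilon)}$ for all $\epsilon\in(0,1/2]$;
\item if (H2) holds, then $\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq C\sqrt\epsilon$ for all $\epsilon>0$;
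\item if (H3) holds, then $\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}\leq C\epsilon$ for all $\epsilon>0$.
\end{enumerate}
\end{theorem}

Thus the exponent in \eqref{eq:LR} can be replaced by $1$. For this, (A2) and (A3) are not needed, and (A1) can be reduced to convexity at infinity of either $V$ or $W$. No global bound on $\nabla^2\phi_0$ is assumed anywhere in Theorem \ref{thm:rates}.

The next result shows that (iii) is optimal for every pair of measures considered in \cite{LR25}. It gives a locally uniform version of \eqref{eq:MP}, and the linear rate for the potentials themselves.

\begin{theorem}\label{thm:expansion}
Assume (H1), and suppose that $W$ is convex and $T_0$ is Lipschitz; both hold under (A1), by Caffarelli's contraction theorem \cite{Caf00}. Then, for every compact $K\subseteq\R^d$,
\[
\norm{\nabla\phi_\epsilon-\nabla\phi_0+\frac\epsilon2\nabla V}_{K,\infty}=o(\epsilon)\quad\text{as }\epsilon\to0.
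\]
If the potentials are normalized by $\int\phi_\epsilon\,d\mu=\int\phi_0\,d\mu$, then also $\norm{\phi_\epsilon-\phi_0}_{K,\infty}\leq C\epsilon$ for all $\epsilon>0$, with $C=C(K,\mu,\nu)$.
\end{theorem}

Since the densities are smooth and $K$ is compact, one might expect the linear rate to hold without (H3). This is false: the rate in (ii) is optimal as well.

\begin{theorem}\label{thm:counter}
Let $d\geq2$, let $\eta\in(0,1/2)$, and let $\omega\colon(0,1)\to(0,\infty)$ tend to $0$ at $0$. There are measures $\mu,\nu$ satisfying (H1) and (H2), with densities between $1-\eta$ and $1+\eta$ times the standard Gaussian density and with $\abs{\nabla^2\phi_0-I_d}\leq\eta$ on $\R^d$, such that
\[
\limsup_{\epsilon\to0}\frac{\norm{\nabla\phi_\epsilon-\nabla\phi_0}_{K,\infty}}{\omega(\epsilon)\sqrt\epsilon}=+\infty
\]
for every compact set $K$ with nonempty interior.
\end{theorem}

These measures satisfy (A2) and (A3). They can be modified outside any given ball so as to satisfy (H3), without changing the Brenier map in that ball. The rate on $K$ is therefore decided by the tails of the marginals. We do not know whether the logarithm in (i) is necessary.

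\subsection{Organization}
Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:rates} and \ref{thm:expansion} are proved in Section \ref{sec:proofs} from two estimates. The first passes from a local $L^2$ bound on $\phi_\epsilon-\phi_0$ to a uniform bound on its gradient with no loss in the exponent. The second bounds $\partial_\epsilon\phi_\epsilon$ when $V$ is convex at infinity. Section \ref{sec:counter} contains the construction for Theorem \ref{thm:counter}.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic notation}
We write $B(x,r)$ for open balls, $B_r:=B(0,r)$, and $\fint$ for averages with respect to Lebesgue measure. Matrices carry the operator norm. We set $\norm u_{L^2(B)/\R}:=\inf_{c\in\R}\norm{u-c}_{L^2(B)}$ and
\[
\ell:=\sqrt\epsilon,\qquad h_\epsilon:=\phi_\epsilon-\phi_0,\qquad D_0(x,y):=\phi_0(x)+\psi_0(y)-x\cdot y\geq0.
\]
A quantity is $O(\epsilon^\infty)$ if it is $O(\epsilon^j)$ for every $j$. Constants $C$ may change from line to line and never depend on $\epsilon$.

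\subsection{Properties of the potentials}
The densities in (H1) are smooth and positive on all of $\R^d$. By Caffarelli's regularity theory, in the form proved in \cite{CF19}, $T_0$ is then a smooth diffeomorphism of $\R^d$ with inverse $\nabla\psi_0$, and
\begin{equation}\label{eq:MA}
\log\det\nabla^2\phi_0=W\circ T_0-V.
\end{equation}

We use the versions of the entropic potentials for which $\phi_\epsilon(x)=\epsilon\log\int e^{(x\cdot y-\psi_\epsilon(y))/\epsilon}d\nu(y)$ and the symmetric identity hold everywhere. They are convex and finite almost everywhere, hence finite and smooth everywhere. Let $\pi^x$ be the conditional law of $y$ given $x$ under \eqref{eq:gibbs}, and $\pi^y$ that of $x$ given $y$. Then
\begin{equation}\label{eq:laplace}
\int e^{z\cdot y/\epsilon}\,d\pi^x(y)=e^{(\phi_\epsilon(x+z)-\phi_\epsilon(x))/\epsilon}.
\end{equation}
So $\pi^x$ has mean $\nabla\phi_\epsilon(x)$, covariance $\epsilon\nabla^2\phi_\epsilon(x)$ and third cumulant $\epsilon^2\nabla^3\phi_\epsilon(x)$. We will use two standard facts.
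\begin{enumerate}[({F}1)]
\item A convex function $g$ satisfies $\sup_{B(x,t/2)}(\abs g+t\abs{\nabla g})\leq C(d)\fint_{B(x,t)}\abs g$, see \cite[Section 6.3]{EG15}. Hence convex functions with gradients bounded in $L^1_{\rm loc}$ are locally equi-Lipschitz. If they are differentiable and their gradients converge in $L^1_{\rm loc}$ to a continuous limit, the convergence is locally uniform \cite[Theorem 25.7]{Roc70}.
\item If $e^g$ is the Laplace transform of a positive measure and $\abs g\leq A$ on $B_2$, then $\norm g_{C^j(B_1)}\leq C(A,j,d)$ for all $j$. Indeed, $e^g$ extends holomorphically to $B_2+i\R^d$ with modulus at most $e^A$, and Cauchy's estimates apply.
\end{enumerate}

Jensen's inequality gives
\begin{equation}\label{eq:trivial}
\int\abs{\nabla\phi_\epsilon}^2d\mu\leq\int\abs y^2d\nu.
\end{equation}
By (F1), $\nabla\phi_\epsilon$ is locally bounded uniformly in $\epsilon>0$. So is $\phi_\epsilon-\int\phi_\epsilon\,d\mu$, as one sees by integrating $\nabla\phi_\epsilon(0)\cdot x\leq\phi_\epsilon(x)-\phi_\epsilon(0)\leq\nabla\phi_\epsilon(x)\cdot x$. It is therefore enough to prove our upper bounds for small $\epsilon$.

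\subsection{Consequences of the assumptions}
Let $\cD_\epsilon:=\int D_0\,d\pi_\epsilon$, so that $\cC_\epsilon-\cC_0=\cD_\epsilon+\epsilon\Ent(\pi_\epsilon|\mu\otimes\nu)$. The next lemma is essentially due to Carlier, Pegon and Tamanini \cite{CPT23} and to Malamut and Sylvestre \cite{MS23}, whose argument we follow for the lower bound. We include a proof because we assume only second moments and need to track the constant.

\begin{lem}\label{lem:energy}
Let $0<\epsilon\leq1/2$. Under (H1), $\cD_\epsilon\leq C\epsilon\log(1/\epsilon)$. Under (H1) and (H2),
\[
\cD_\epsilon\leq C\epsilon\qquad\text{and}\qquad\Big|\cC_\epsilon-\cC_0+\frac d2\epsilon\log\epsilon\Big|\leq C\epsilon,
\]
where $C$ depends only on $d$ and on upper bounds for the second moments, $\Ent(\mu)$ and $\Ent(\nu)$.
\end{lem}

\begin{proof}
Recall that the law of a random vector $Z$ in $\R^d$ satisfies $\Ent\geq-\frac d2\log(2\pi e\,\EE\abs Z^2/d)$. Let $X\sim\mu$, $Y=T_0(X)$ and $Z=X+Y+\ell G$, with $G$ an independent standard Gaussian vector. Given $Z$, draw $Y'$ independently of $X$ from the conditional law of $Y$. By data processing, the mutual information of $(X,Y')$ is at most that of $(X,Z)$, which is at most $\frac d2\log\frac1\epsilon+C$. The transport cost of the coupling $(X,Y')$ exceeds $\cC_0$ by
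\[
\EE\tr\Cov(X,Y|Z)\leq\tfrac14\EE\tr\Cov(X+Y|Z)\leq\tfrac14\EE\abs{X+Y-Z}^2=\tfrac d4\epsilon.
\]
This proves the first claim, since it gives
\begin{equation}\label{eq:upper}
\cD_\epsilon+\epsilon\Ent(\pi_\epsilon|\mu\otimes\nu)\leq\tfrac d2\epsilon\log\tfrac1\epsilon+C\epsilon.
\end{equation}

For $x,y\in\R^d$ let $z=(\mathrm{id}+T_0)^{-1}(x+y)$. We have $\phi_0(x)\geq\phi_0(z)+T_0(z)\cdot(x-z)$ and $\psi_0(y)\geq z\cdot y-\phi_0(z)$, so $D_0(x,y)\geq(T_0(z)-y)\cdot(x-z)=\abs{x-z}^2$. The map $(x,y)\mapsto(x+y,x-z)$ preserves Lebesgue measure. Applying the Gaussian entropy bound to its two components yields
\[
\Ent(\pi_\epsilon|\mu\otimes\nu)=\Ent(\pi_\epsilon)-\Ent(\mu)-\Ent(\nu)\geq-\tfrac d2\log\cD_\epsilon-C.
\]
By \eqref{eq:upper}, $\cD_\epsilon/\epsilon\leq\frac d2\log(\cD_\epsilon/\epsilon)+C$. Hence $\cD_\epsilon\leq C\epsilon$, and the last two displays give the bound on $\cC_\epsilon-\cC_0$.
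\end{proof}

Let $B$ be a ball. Since $D_0$ is convex in $y$, we have $\int D_0(x,\nabla\phi_\epsilon(x))\,d\mu\leq\cD_\epsilon$. For $x\in B$ we also have $D_0(x,y)\geq c\min(\abs{y-T_0(x)},\abs{y-T_0(x)}^2)$ with $c>0$. So $\nabla h_\epsilon\to0$ in $L^1_{\rm loc}$, and locally uniformly by (F1). For small $\epsilon$, the same two inequalities and Poincar\'e's inequality on $B$ then give
\begin{equation}\label{eq:L2}
\norm{h_\epsilon}_{L^2(B)/\R}\leq C\norm{\nabla h_\epsilon}_{L^2(B)}\leq C\sqrt{\cD_\epsilon}.
\end{equation}

\subsection{Three elementary lemmas}

\begin{lem}\label{lem:convex}
If $f+2\abs\cdot^2$ is convex on $B_r$ and $\fint_{B_r}\abs f\leq\tau r^2$ with $0<\tau\leq1$, then $\abs f\leq C(d)\tau^{2/(d+2)}r^2$ on $B_{r/2}$.
\end{lem}

\begin{proof}
For $x\in B_{r/2}$, apply (F1) to $f+2\abs{\cdot-x}^2$ with $t=\tau^{1/(d+2)}r/2$.
\end{proof}

The second lemma is a variant of the weighted Pinsker inequalities of Bolley and Villani \cite{BV05}. We set $\Phi(s):=s(e^s-1)\geq0$.

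\begin{lem}\label{lem:pinsker}
Let $\gamma$ be a probability measure and let $Z\geq0$ satisfy $\int e^{Z^2/16}d\gamma\leq A$. Let $s$ be a real function on a set $G$ with $\int_Ge^sd\gamma\leq1$, and put $\cI:=\int_G\Phi(s)\,d\gamma$. Then, for every function $\eta\geq0$ and with $C=C(A)$,
\[
\int_G\eta Z\abs{e^s-1}d\gamma\leq C\Big(\int_G\eta^2\Phi(s)\,d\gamma\Big)^{1/2},\qquad\int_GZ^2\abs{e^s-1}d\gamma\leq C\big(\sqrt\cI+\cI\big).
\]
\end{lem}

\begin{proof}
Let $\Psi:=(e^s-1)/s$, so that $(e^s-1)^2=\Phi(s)\Psi$, and let $G':=G\cap\{s>1+Z^2/32\}$. On $G\setminus G'$ we have $\Psi\leq e^{1+Z^2/32}$, and on $G'$ we have $Z^2\Psi\leq32e^s$. Thus $\int_GZ^2\Psi\,d\gamma$ and $\int_{G\setminus G'}Z^4\Psi\,d\gamma$ are at most $C$. Both claims follow from the Cauchy--Schwarz inequality, together with $Z^2\abs{e^s-1}\leq32\Phi(s)$ on $G'$.
\end{proof}

\begin{lem}\label{lem:harmonic}
Suppose that $\norm{\nabla f}_{L^2(B_1)}\leq E$ and $\abs{\int\nabla f\cdot\nabla\zeta}\leq E'\norm{\nabla^2\zeta}_\infty$ for all $\zeta\in C_c^\infty(B_1)$. For each $\theta\in(0,1/4]$ there is an affine function $q$ such that
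\[
\abs{\nabla q}\leq C(d)E,\qquad\Big(\fint_{B_\theta}\abs{f-q}^2\Big)^{1/2}\leq C(d)\theta^2E+C(d,\theta)E'.
\]
\end{lem}

\begin{proof}
Let $f_1$ be a mollification of $f$ at scale $\theta^{2+d/2}$. On $B_{1/2}$ we have $\norm{f-f_1}_{L^2}\leq\theta^{2+d/2}E$, $\norm{\nabla f_1}_{L^2}\leq E$ and $\abs{\Delta f_1}\leq C(d,\theta)E'$. Let $f_2$ be the harmonic function on $B_{1/2}$ with the boundary values of $f_1$. Then $\abs{f_1-f_2}\leq C(d,\theta)E'$ by the maximum principle, and $\norm{\nabla f_2}_{L^2}\leq E$ by Dirichlet's principle. Take for $q$ the first-order Taylor polynomial of $f_2$ at $0$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{An interior estimate without loss}

\begin{proposition}\label{prop:interior}
Assume (H1). Let $K$ be a compact subset of an open ball $B$, and set $\delta:=\norm{h_\epsilon}_{L^2(B)/\R}+\epsilon$. For all small $\epsilon$ and all $x,x'\in K$,
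\begin{gather}
\abs{\nabla h_\epsilon(x)}\leq C\delta,\qquad\abs{\nabla^2h_\epsilon(x)}\leq C\delta\epsilon^{-3/8},\label{eq:int1}\\
\abs{\nabla h_\epsilon(x)-\nabla h_\epsilon(x')}\leq C\delta\big(\abs{x-x'}^{1/2}+\epsilon^{1/8}\big).\label{eq:int2}
\end{gather}
\end{proposition}

The proof is a Campanato iteration based on harmonic approximation. This strategy was brought to optimal transport by Goldman and Otto \cite{GO20}, and to the entropic problem by Gvalani and Koch \cite{GK25,GK26}. To reach errors below the length $\ell$, we compare $\pi_\epsilon$ in relative entropy with a nearly Gaussian kernel, of the kind used by Pal \cite{Pal24}. By \eqref{eq:L2} and Lemma \ref{lem:energy}, we know in advance that
\begin{equation}\label{eq:apriori}
\epsilon\leq\delta\leq C\sqrt{\epsilon\log(1/\epsilon)}.
\end{equation}

\subsubsection*{Normalization}
Fix $x_0\in K$. All constants and smallness conditions below are uniform in $x_0$. With $A=\nabla^2\phi_0(x_0)$, substitute $x_0+A^{-1/2}x$ for $x$ and $T_0(x_0)+A^{1/2}y$ for $y$. This changes $x\cdot y$ by affine functions of each separate variable, which we absorb in the potentials, in the same way for all $\epsilon\geq0$. We may thus assume that
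\[
x_0=0,\qquad\phi_0(0)=0,\qquad\nabla\phi_0(0)=0,\qquad\nabla^2\phi_0(0)=I_d.
\]
Take $R_0\in(0,1)$ small, so that in particular $B_{R_0}$ lies in the image of $B$. Cutting off $\psi_0-\frac12\abs\cdot^2$ at scale $R_0$, we obtain a smooth function $\bar\psi$ that equals $\psi_0$ on $B_{4R_0}$, equals $\frac12\abs\cdot^2$ outside a compact set, and satisfies $\abs{\nabla^2\bar\psi-I_d}\leq1/200$. Its conjugate $\bar\phi$ equals $\phi_0$ on $B_{2R_0}$ and satisfies $\abs{\nabla^2\bar\phi-I_d}\leq1/100$.

\subsubsection*{The comparison kernel}
The function $\bar D(x,y):=\bar\phi(x)+\bar\psi(y)-x\cdot y$ is bounded below by $\frac14\abs{y-\nabla\bar\phi(x)}^2$ and by $\frac14\abs{x-\nabla\bar\psi(y)}^2$. Define $g_\epsilon$ by
\begin{align*}
e^{g_\epsilon(x)}&:=(2\pi\epsilon)^{-d/2}\int e^{-\bar D(x,y)/\epsilon}dy\\
&\phantom{:}=(2\pi)^{-d/2}\int\exp\Big(-\int_0^1(1-t)\,z\cdot\nabla^2\bar\psi(\nabla\bar\phi(x)+t\ell z)z\,dt\Big)dz.
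\end{align*}
As a function of $(x,\ell)\in\R^d\times[-1,1]$, the last expression is smooth with bounded derivatives, bounded away from zero, and even in $\ell$. So $g_\epsilon$ is bounded in every $C^j(\R^d)$, and
\begin{equation}\label{eq:g}
g_\epsilon=\tfrac12\log\det\nabla^2\bar\phi+O(\epsilon).
\end{equation}
Put $\bar\phi_\epsilon:=\bar\phi+\epsilon g_\epsilon$ and $w:=\phi_\epsilon-\bar\phi_\epsilon$. Then $w=h_\epsilon-\epsilon g_\epsilon$ on $B_{R_0}$, and $w+2\abs\cdot^2$ is convex for small $\epsilon$.

Given an affine function $q(x)=c+p\cdot x$, consider the probability measures
\[
d\gamma^x(y):=(2\pi\epsilon)^{-d/2}e^{-g_\epsilon(x)-\bar D(x,y-p)/\epsilon}\,dy.
\]
The mean of $\gamma^x$ is $m(x):=\nabla\bar\phi_\epsilon(x)+p$, and its density is at most $C\epsilon^{-d/2}e^{-\abs{y-m(x)}^2/(8\epsilon)}$. Hence Lemma \ref{lem:pinsker} applies to $\gamma^x$ with $Z=\abs{y-m(x)}/\ell$. Comparing with \eqref{eq:gibbs}, we find
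\begin{equation}\label{eq:split}
s(x,y):=\log\frac{d\pi^x}{d\gamma^x}(y)=a(x)+b(y),\qquad a:=-\frac{w-q}{\epsilon},
\end{equation}
for some continuous function $b$. Finally, set $\kappa:=\frac1{8(d+1)}$, $r_*:=\epsilon^{1/2-\kappa}$ and
\[
\cA(r,q):=\frac1r\Big(\fint_{B_r}\abs{w-q}^2\Big)^{1/2}.
\]
We call the pair $(r,q)$ \emph{flat} if $r_*\leq r\leq R_0$ and $\cA(r,q)+\abs p\leq\epsilon^{\kappa/2}r$.

\begin{lem}\label{lem:flat}
There are constants $M=M(d)$ and $C$ such that the following holds for small $\epsilon$. Let $(r,q)$ be flat, $\rho:=\epsilon+\abs p$ and $\cB:=\cA(r,q)+r\rho$. Then
\begin{equation}\label{eq:cacc}
\fint_{B_{r/M}}\abs{\nabla w-p}^2\leq C\cB^2,
\end{equation}
and every $\zeta\in C_c^\infty(B_{r/M})$ satisfies
\begin{equation}\label{eq:almost}
\Big|\fint_{B_{r/M}}(\nabla w-p)\cdot\nabla\zeta\Big|\leq Cr\norm{\nabla^2\zeta}_\infty\big((r+\epsilon^{\kappa/2})\cB+r\rho\big).
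\end{equation}
\end{lem}

\begin{proof}
Let $L:=1+4\sqrt d$ and $\kappa':=\kappa/(d+2)$. Fix an integer $N$ with $N\kappa'\geq d/2+3$, and let $M:=64L(8L)^N$. All radii $t$ below lie in $[r/M,r/4]$, so $t^2/\epsilon\geq\epsilon^{-2\kappa}/M^2$. Since $\cB\geq r\rho\geq\epsilon^{3/2}$, errors of size $O(\epsilon^\infty)$ can always be absorbed.

\textbf{Step 1: localization.} Lemma \ref{lem:convex} gives
\begin{equation}\label{eq:sup}
\abs{w-q}\leq C\epsilon^{\kappa'}r^2\quad\text{on }B_{r/2}.
\end{equation}
Since $\phi_\epsilon-c=(w-q)+p\cdot x+\bar\phi+\epsilon g_\epsilon$, it follows for small $\epsilon$ that
\begin{equation}\label{eq:quad}
\abs{\phi_\epsilon(x)-c-\tfrac12\abs x^2}\leq t^2/40\quad\text{on }B_{2t}.
\end{equation}
Let $x\in B_t$. Using \eqref{eq:quad} in \eqref{eq:laplace} with $z=\pm te_i$, we get $\int e^{t\abs{y-x}_\infty/\epsilon}d\pi^x\leq2de^{t^2/\epsilon}$. If $\abs y\geq Lt$, then $\abs{y-x}_\infty\geq4t$. Together with the Gaussian bound on $\gamma^x$, this shows that
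\begin{equation}\label{eq:tails}
\int_{\abs y\geq Lt}(1+\abs y^2)\,d(\pi^x+\gamma^x)=O(\epsilon^\infty)\qquad(x\in B_t).
\end{equation}

Now let $y\in B_{t/4}$ and $F(x):=\phi_\epsilon(x)-c-x\cdot y+\frac12\abs y^2$, so that $\pi^y$ is proportional to $e^{-F/\epsilon}\mu$. By \eqref{eq:quad}, $F\leq t^2/16$ on $B(y,t/4)$ and $F\geq t^2/4$ on $\partial B_t$. By convexity, $F\geq t^2/4$ outside $B_t$, and therefore
\begin{equation}\label{eq:back}
\pi^y(\R^d\setminus B_t)\leq Ct^{-d}e^{-3t^2/(16\epsilon)}=O(\epsilon^\infty).
\end{equation}
Since also $F\geq-t^2/40$ everywhere, the quantity $\psi_\epsilon(y)+c-\frac12\abs y^2=\epsilon\log\int e^{-F/\epsilon}d\mu$ is bounded. Taking $t=r/4$, we deduce that $\abs s\leq C/\epsilon$ on $B_{r/16}\times B_{r/16}$.

For $y\in B_{t/4}$, the function $\bar D(\cdot,y-p)$ attains its minimum $0$ at $\bar x:=\nabla\bar\psi(y-p)\in B_{t/2}$. Laplace's method, \eqref{eq:g} and \eqref{eq:MA} give
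\[
\int_{B_t}\frac{d\gamma^x}{dy}(y)\,d\mu(x)=\frac{e^{-V(\bar x)}}{\det\nabla^2\phi_0(\bar x)}(1+O(\epsilon))=e^{-W(y-p)}(1+O(\epsilon)).
\]
Combining this with \eqref{eq:back}, we see that
\begin{equation}\label{eq:marg}
\int_{B_t}\pi^x\,d\mu(x)\ \text{ and }\int_{B_t}\gamma^x\,d\mu(x)\ \text{ have densities }e^{-W}(1+O(\rho))\text{ on }B_{t/4}.
\end{equation}

\textbf{Step 2: an entropic Caccioppoli inequality.} Define
\[
\cE(t):=\int_{B_t}\int_{B_t}\Phi(s)\,d\gamma^x(y)\,d\mu(x),\qquad\cI(x):=\int_{B_{Lt}}\Phi(s)\,d\gamma^x(y).
\]
By Step 1, $\cE(r/16)\leq C/\epsilon$. Suppose that $Lt\leq r/16$. Let $0\leq\eta\leq1$ be $8/t$-Lipschitz, equal to $1$ on $B_{t/8}$ and to $0$ outside $B_{t/4}$. By \eqref{eq:split},
\[
\cE(t/8)\leq J:=\int_{B_t}\int\eta(y)^2\Phi(s)\,d\gamma^x\,d\mu=\int_{B_t}\int\eta(y)^2\big(a(x)+b(y)\big)\,d(\pi^x-\gamma^x)\,d\mu.
\]
We write $J=J_a+J_b$ accordingly.

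By \eqref{eq:marg}, there is a function $v(y)$ with $\abs v\leq C\rho$ such that
\[
J_b=\int_{B_t}\int\eta^2v\,b\,d\pi^x\,d\mu=\int_{B_t}\int\eta^2v\,(s-a)\,d\pi^x\,d\mu.
\]
We have $s(1-e^{-s})\geq\frac12\min(s^2,\abs s)$, so $\abs{vs}\leq\frac14s(1-e^{-s})+2v^2$ as soon as $\abs v\leq1/8$. Since $s(1-e^{-s})\,d\pi^x=\Phi(s)\,d\gamma^x$, we obtain
\[
J_b\leq\tfrac14J+C\rho^2r^d+C\rho\int_{B_t}\abs a\,dx.
\]

In $J_a$ we may replace $\eta(y)^2$ by $\eta(y)^2-\eta(m(x))^2$, whose absolute value is at most $C\frac\ell r\eta(y)Z+C\frac\epsilon{r^2}Z^2$. By Lemma \ref{lem:pinsker} with $G=B_{Lt}$, and by \eqref{eq:tails},
\[
\Big|\int\eta^2\,d(\pi^x-\gamma^x)\Big|\leq C\frac\ell r\Big(\int\eta^2\Phi(s)\,d\gamma^x\Big)^{1/2}+C\frac\epsilon{r^2}\big(\sqrt{\cI(x)}+\cI(x)\big)+O(\epsilon^\infty).
\]
We multiply by $\abs{a(x)}$, integrate, and apply Young's inequality to the two terms with square roots. By \eqref{eq:sup}, $\frac\epsilon{r^2}(1+\abs a)\leq C\epsilon^{\kappa'}$ on $B_t$, so
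\[
J_a\leq\tfrac14J+C\frac\epsilon{r^2}\int_{B_t}a^2\,dx+C\epsilon^{\kappa'}\cE(Lt)+O(\epsilon^\infty).
\]
Now $\rho\abs a\leq\frac\epsilon{r^2}a^2+\frac{r^2}\epsilon\rho^2$, $\epsilon\leq r^2$, and $\frac\epsilon{r^2}\int_{B_r}a^2\leq Cr^d\cA(r,q)^2/\epsilon$. Altogether,
\[
\cE(t/8)\leq Cr^d\cB^2/\epsilon+C\epsilon^{\kappa'}\cE(Lt).
\]
We iterate this $N$ times, starting from $Lt=r/16$. The remaining term is at most $C\epsilon^{N\kappa'-1}\leq C\epsilon^{d/2+2}\leq Cr^d\cB^2/\epsilon$. Hence
\begin{equation}\label{eq:E}
\cE(r')\leq Cr^d\cB^2/\epsilon,\qquad r':=(8L)^{-N}r/16.
\end{equation}

\textbf{Step 3: conclusion.} Take $t=r'/L=4r/M$. By \eqref{eq:E}, $\fint_{B_t}\epsilon\cI\leq C\cB^2$. For $x\in B_t$, Lemma \ref{lem:pinsker} and \eqref{eq:tails} give
\[
\abs{\nabla w(x)-p}=\Big|\int(y-m(x))\,d(\pi^x-\gamma^x)\Big|\leq C\sqrt{\epsilon\cI(x)}+O(\epsilon^\infty).
\]
Thus $\fint_{B_t}\abs{\nabla w-p}^2\leq C\cB^2$, which implies \eqref{eq:cacc}.

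For \eqref{eq:almost} we may assume that $\norm{\nabla^2\zeta}_\infty=1/r$, so that $\abs{\nabla\zeta}\leq1$ and $\abs\zeta\leq r$. We expand $\zeta$ at $m(x)$ and bound the remainder by Lemma \ref{lem:pinsker} and \eqref{eq:tails}:
\[
\int\zeta\,d(\pi^x-\gamma^x)=\nabla\zeta(m(x))\cdot(\nabla w(x)-p)+O\Big(\frac\epsilon r\big(\sqrt{\cI(x)}+\cI(x)\big)\Big)+O(\epsilon^\infty).
\]
Integrate over $B_t$ against $r^{-d}\mu$. The left side becomes $O(r\rho)$ by \eqref{eq:marg}. The remainder becomes $O(\cB\ell/r+\cB^2/r)=O(\epsilon^{\kappa/2}\cB)$ by flatness. Finally, on $B_t$ we have $\abs{m(x)-x}\leq C(r^2+\rho)$ and $e^{-V}=e^{-V(0)}(1+O(r))$. So replacing $\nabla\zeta(m(x))$ by $\nabla\zeta(x)$, and $\mu$ by $e^{-V(0)}dx$, costs $O((r+\epsilon^{\kappa/2})\cB)$.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:interior})]
\textbf{Step 1: one improvement.} Let $(r,q)$ be flat and $\theta\leq1/(4M)$. By Lemma \ref{lem:flat} and a rescaling of Lemma \ref{lem:harmonic}, there is an affine function $q'$, with slope $p'$, such that $\abs{p'-p}\leq C\cB$ and
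\[
\cA(\theta r,q')\leq C\theta\cB+C_\theta\big((r+\epsilon^{\kappa/2})\cB+r\rho\big).
\]
Fix $\theta$ with $C\theta\leq\frac14\sqrt\theta$. If $r$ and $\epsilon$ are below fixed thresholds, then $C_\theta(r+\epsilon^{\kappa/2})\leq\frac14\sqrt\theta$, and for some constant $C_1$,
\begin{equation}\label{eq:step}
\cA(\theta r,q')\leq\tfrac12\sqrt\theta\,\cA(r,q)+C_1r(\epsilon+\abs p),\qquad\abs{p'-p}\leq C_1\big(\cA(r,q)+r(\epsilon+\abs p)\big).
\end{equation}

\textbf{Step 2: iteration.} Let $C_2:=2C_1/(1-\sqrt\theta)$. Fix $r_0\leq R_0$ below the threshold, with $r_0(1+C_2)\leq\min(1,\sqrt\theta/(2C_1))$. Put $r_j:=\theta^jr_0$, and let $n$ be the last index with $r_n\geq r_*$. Choose a constant function $q_0$ such that $\delta':=\cA(r_0,q_0)+\epsilon\leq C\delta$. We claim that Step 1 produces $q_1,\dots,q_n$ with
\begin{equation}\label{eq:induction}
\cA(r_j,q_j)\leq\theta^{j/2}\delta',\qquad\abs{p_j-p_{j-1}}\leq2C_1\theta^{(j-1)/2}\delta'.
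\end{equation}
Indeed, if this holds up to an index $j\leq n$, then $\abs{p_j}\leq C_2\delta'$. By \eqref{eq:apriori}, $\delta'=o(\epsilon^{\kappa/2}r_*)$, so $(r_j,q_j)$ is flat. Moreover $r_j(\epsilon+\abs{p_j})\leq\theta^jr_0(1+C_2)\delta'$, and \eqref{eq:step} gives \eqref{eq:induction} at the index $j+1$. From \eqref{eq:induction} and \eqref{eq:cacc} we conclude that
\begin{equation}\label{eq:campanato}
\abs{p_n}\leq C\delta,\qquad\Big(\fint_{B_{r_j/M}}\abs{\nabla w-p_n}^2\Big)^{1/2}\leq C\delta\sqrt{r_j}\quad(0\leq j\leq n).
\end{equation}

\textbf{Step 3: from $r_*$ to a point.} Let $f(z):=\epsilon^{-1}(w(\ell z)-\ell p_n\cdot z-c)$, with $c$ chosen so that $\int_{B_4}f=0$. For small $\epsilon$ we have $4\ell\leq r_n/M$. So \eqref{eq:campanato} and Poincar\'e's inequality give
\[
\norm f_{L^2(B_4)}\leq C\ell^{-1}\delta\sqrt{r_*}\,(r_*/\ell)^{d/2}=C\tau,\qquad\tau:=\delta\epsilon^{-5/16}.
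\]
By \eqref{eq:apriori}, $\tau\geq\epsilon$ and $\tau\to0$. Lemma \ref{lem:convex} shows that $f$ is bounded on $B_2$. The function $\epsilon^{-1}\bar\phi_\epsilon(\ell\,\cdot)$ is bounded in every $C^j(B_2)$, and its sum with $f$ is the logarithm of a Laplace transform, by \eqref{eq:laplace}. By (F2), $f$ is bounded in every $C^j(B_1)$. We now use the Gagliardo--Nirenberg inequality
\[
\norm f_{C^2(B_1)}\leq C\norm f_{L^2(B_1)}^{1-\vartheta}\norm f_{C^j(B_1)}^\vartheta,\qquad\vartheta=\frac{d+4}{d+2j},
\]
with $j$ so large that $\vartheta\leq1/16$. It gives $\norm f_{C^2(B_1)}\leq C\tau\epsilon^{-1/16}=C\delta\epsilon^{-3/8}$, whence
\[
\abs{\nabla w(0)-p_n}\leq C\delta\epsilon^{1/8},\qquad\abs{\nabla^2w(0)}\leq C\delta\epsilon^{-3/8}.
\]
As $h_\epsilon=w+\epsilon g_\epsilon$ on $B_{R_0}$, this proves \eqref{eq:int1}. Together with \eqref{eq:campanato}, it also shows in the original coordinates that
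\[
\fint_{B(x_0,r)}\abs{\nabla h_\epsilon-\nabla h_\epsilon(x_0)}\leq C\delta(\sqrt r+\epsilon^{1/8})
\]
for all $x_0\in K$ and all $r$ between $r_*$ and a fixed constant. For nearby $x,x'$, apply this at both points with $r=\max(2\abs{x-x'},r_*)$ and average over the intersection of the two balls. Since $\sqrt{r_*}\leq\epsilon^{1/8}$, we get \eqref{eq:int2}. For distant points, \eqref{eq:int2} follows from \eqref{eq:int1}.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:rates}, (i) and (ii))]
Combine \eqref{eq:int1}, \eqref{eq:L2} and Lemma \ref{lem:energy}.
\end{proof}

By \eqref{eq:int1} and \eqref{eq:apriori}, assumption (H1) alone implies that
\begin{equation}\label{eq:hess}
\nabla^2\phi_\epsilon\to\nabla^2\phi_0\quad\text{locally uniformly}.
\end{equation}
Hence \eqref{eq:laplace} with $z=\pm\ell e_i$ bounds the exponential moments of the coordinates of $(y-\nabla\phi_\epsilon(x))/\ell$ under $\pi^x$. Locally uniformly in $x$, we deduce that
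\begin{equation}\label{eq:third}
\int\abs{y-\nabla\phi_\epsilon(x)}^3d\pi^x=O(\epsilon^{3/2}),\qquad\pi^x\big(\abs{y-T_0(x)}\geq1\big)=O(\epsilon^{3/2}).
\end{equation}
Since (H1) is symmetric in $\mu$ and $\nu$, everything proved so far also holds for $\psi_\epsilon$ and $\pi^y$.

\subsection{Convexity at infinity}

\begin{proposition}\label{prop:linear}
Assume (H1), and that $\nabla^2V\succcurlyeq0$ outside a compact set. For every ball $B$ and small $\epsilon$, we have $\norm{h_\epsilon}_{L^2(B)/\R}\leq C\epsilon$. If $V$ is convex, then also $\Var_\mu(h_\epsilon/\epsilon+V)\leq4d$.
\end{proposition}

We first treat finitely supported targets. Differentiating in $\epsilon$ in that setting, in combination with the Pr\'ekopa--Leindler inequality, goes back to Delalande \cite{Del22}. Covariance inequalities for $\pi^x$ and $\pi^y$ were used by Chewi and Pooladian \cite{CP23}. Inequality \eqref{eq:BL} below is a form of the dimensional Brascamp--Lieb inequality \cite{BGG18}, and for $\zeta=0$ it is the known varentropy bound, see \cite{FMW16}. We derive it from Pr\'ekopa's theorem \cite{Pre73}: if $F(x,\tau)$ is jointly convex, then $\tau\mapsto\log\int e^{-F(x,\tau)}dx$ is concave.

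\begin{lem}\label{lem:derivative}
Let $\mu$ be as in (H1), and let $\nu$ be finitely supported. The potentials can be normalized to be $C^1$ in $\epsilon>0$. Suppose that, at some $\epsilon$, the function $V+\lambda\phi_\epsilon$ is convex, where $0\leq\lambda\leq1/(2\epsilon)$. Then $\partial_\epsilon\phi_\epsilon+V=c+u_1+u_2$, where $c$ is a constant and, for every ball $B$,
\[
\norm{u_1}_{L^2(\mu)}\leq2\sqrt d,\qquad\int_B\abs{\nabla u_2}^2d\mu\leq2\lambda d\,\sup_B\abs{\nabla^2\phi_\epsilon}.
\]
If $\lambda=0$, then $u_2=0$.
\end{lem}

\begin{proof}
\textbf{Step 1: the linearized system.} Let $(X,Y)\sim\pi_\epsilon$. Set $P\zeta(x):=\int\zeta\,d\pi^x$, with adjoint $P^*\xi(y)=\int\xi\,d\pi^y$, and let $\cL:=\mathrm{id}-P^*P$ act on the finite-dimensional space $L^2(\nu)$. We have $\langle\zeta,\cL\zeta\rangle=\EE\Var(\zeta(Y)|X)$, so $\cL$ is positive definite on functions of mean zero.

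The vector $\psi_\epsilon$ solves $\int\pi^x\,d\mu=\nu$. The left side is a $C^1$ function of $(\psi,\epsilon)$, and its derivative in $\psi$ is $\zeta\mapsto-\epsilon^{-1}(\cL\zeta)\nu$. The implicit function theorem, applied modulo constants, gives the differentiability in $\epsilon$. Put
\[
U(x,y):=\frac{\phi_\epsilon(x)+\psi_\epsilon(y)-x\cdot y}\epsilon+V(x),\qquad u:=\partial_\epsilon\phi_\epsilon+V.
\]
The measure $\pi^y$ has density $e^{-U(\cdot,y)}$, and $U(\cdot,y)$ is convex. So $e^{-\sigma U(\cdot,y)}$ is integrable for every $\sigma>0$, and $U\in L^2(\pi_\epsilon)$. Since $U-u$ grows at most linearly, $u\in L^2(\mu)$. Differentiating the two marginal constraints in $\epsilon$ gives
\begin{equation}\label{eq:linearized}
\EE[U|X]=u+P\partial_\epsilon\psi_\epsilon,\qquad\EE[U|Y]=P^*u+\partial_\epsilon\psi_\epsilon,
\end{equation}
and therefore
\begin{equation}\label{eq:u}
u=\EE\big[U-\EE[U|Y]\,\big|\,X\big]+PP^*u.
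\end{equation}

\textbf{Step 2: a variance inequality.} Fix $y\in\supp\nu$ and $\zeta\in L^2(\nu)$, and let $\vartheta:=\lambda\epsilon\leq1/2$. Define
\[
U_\tau(x):=U(x,y)+(1-\vartheta)\log\int e^{\tau\zeta/(1-\vartheta)}d\pi^x.
\]
Up to an affine function of $x$, this equals
\[
(V+\lambda\phi_\epsilon)(x)+(1-\vartheta)\log\int\exp\Big(\frac{x\cdot y'-\psi_\epsilon(y')}\epsilon+\frac{\tau\zeta(y')}{1-\vartheta}\Big)d\nu(y'),
\]
so it is jointly convex in $(x,\tau)$. With $\sigma:=1+\tau>0$, the perspective function $\sigma U_{\tau/\sigma}(x/\sigma)$ is jointly convex too. By Pr\'ekopa's theorem,
\[
\tau\mapsto d\log\sigma+\log\int e^{-\sigma U_{\tau/\sigma}(x)}dx
\]
is concave. As $\zeta$ is bounded, we have, uniformly in $x$,
\[
\sigma U_{\tau/\sigma}=U+\tau(U+P\zeta)+\frac{\tau^2}{2(1-\vartheta)}\Var_{\pi^x}(\zeta)+O(\tau^3).
\]
The coefficient of $\tau^2$ in the expansion of the concave function is nonpositive, which means that
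\begin{equation}\label{eq:BL}
\Var_{\pi^y}(U+P\zeta)\leq d+\frac1{1-\vartheta}\int\Var_{\pi^x}(\zeta)\,d\pi^y(x).
\end{equation}
The choice $\zeta=0$ shows that the first term of \eqref{eq:u} has $L^2(\mu)$ norm at most $\sqrt d$.

\textbf{Step 3: the second term of \eqref{eq:u}.} Let $c:=\int u\,d\mu$ and $g:=P^*u-c$. We have
\[
\EE\Var(P\zeta(X)|Y)=\norm{P\zeta}^2-\norm{P^*P\zeta}^2=\langle\zeta,\cL\zeta\rangle-\norm{\cL\zeta}^2.
\]
By \eqref{eq:linearized}, $U-u(X)-\partial_\epsilon\psi_\epsilon(Y)$ is orthogonal to functions of $X$ and to functions of $Y$. Hence
\[
\EE\Cov(P\zeta(X),U|Y)=\EE\big[(P\zeta(X)-P^*P\zeta(Y))\,u(X)\big]=\langle\cL\zeta,g\rangle.
\]
Integrate \eqref{eq:BL} against $\nu$, drop the term $\EE\Var(U|Y)$, and use $1/(1-\vartheta)\leq1+2\vartheta$. This leaves
\[
2\langle\cL\zeta,g\rangle\leq d+\norm{\cL\zeta}^2+2\vartheta\langle\zeta,\cL\zeta\rangle.
\]
Choosing the mean-zero solution $\zeta$ of $(\cL+2\vartheta)\zeta=g$, we get $\norm{\cL\zeta}^2+2\vartheta\langle\zeta,\cL\zeta\rangle\leq d$.

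Let $u_1$ be the sum of $P\cL\zeta$ and the first term of \eqref{eq:u}, and let $u_2:=2\vartheta P\zeta$. Then $u=c+u_1+u_2$ and $\norm{u_1}_{L^2(\mu)}\leq2\sqrt d$. Finally, $\nabla P\zeta(x)=\epsilon^{-1}\Cov_{\pi^x}(y,\zeta)$, so $\abs{\nabla P\zeta}^2\leq\epsilon^{-1}\abs{\nabla^2\phi_\epsilon}\Var_{\pi^x}(\zeta)$. The bound on $u_2$ follows, because $4\vartheta^2\epsilon^{-1}\langle\zeta,\cL\zeta\rangle\leq2\lambda d$.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:linear})]
Enlarge $B$ so that $\nabla^2V\succcurlyeq0$ outside $B$. By \eqref{eq:hess}, there are $\lambda,\Lambda>0$ and $0<\epsilon_0\leq1/(2\lambda)$ such that
\[
\nabla^2V+\lambda\nabla^2\phi_t\succcurlyeq I_d\quad\text{and}\quad\abs{\nabla^2\phi_t}\leq\Lambda\qquad\text{on }\overline B,\text{ for }0<t\leq\epsilon_0.
\]
Let $\nu_n\to\nu$ weakly, with finite supports and bounded second moments. Let $\phi^n_t$ be the potential for $(\mu,\nu_n)$ with regularization parameter $t$.

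We claim that $\phi^n_{t_n}\to\phi_t$ in $C^2_{\rm loc}$, modulo constants, whenever $t_n\to t>0$. By \eqref{eq:trivial}, (F1) and (F2), the sequence is precompact in that topology. By \cite[Theorem 1.4]{GNB22}, entropic optimal plans converge weakly to the entropic optimal plan of the limit problem when the marginals converge weakly and the parameters converge to a positive number. The second moments are bounded, so we may test with $F(x)\cdot y$ for continuous compactly supported $F$. This gives $\int F\cdot\nabla\phi^n_{t_n}d\mu\to\int F\cdot\nabla\phi_t\,d\mu$ and identifies the limit.

Fix $0<\epsilon'<\epsilon\leq\epsilon_0$. By the claim and the compactness of $[\epsilon',\epsilon]$, for large $n$ and all $t\in[\epsilon',\epsilon]$ the function $V+\lambda\phi^n_t$ is convex on $\R^d$ and $\abs{\nabla^2\phi^n_t}\leq2\Lambda$ on $B$. Lemma \ref{lem:derivative} and Poincar\'e's inequality on $B$ give $\norm{\partial_t\phi^n_t}_{L^2(B)/\R}\leq C$, with $C$ independent of $n,\epsilon',\epsilon$. Thus $\norm{\phi^n_\epsilon-\phi^n_{\epsilon'}}_{L^2(B)/\R}\leq C\epsilon$. Let $n\to\infty$ and then $\epsilon'\to0$.

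If $V$ is convex, Lemma \ref{lem:derivative} with $\lambda=0$ gives $\Var_\mu(\phi^n_\epsilon-\phi^n_{\epsilon'}+(\epsilon-\epsilon')V)\leq4d\epsilon^2$. We pass to the same limits by Fatou's lemma, writing $\Var_\mu(f)=\frac12\iint(f(x)-f(x'))^2d\mu\,d\mu$.
\end{proof}

\subsection{The linear rate and the leading term}

\begin{proof}[Proof (of Theorem \ref{thm:rates}, (iii))]
By Proposition \ref{prop:interior}, it suffices to show that
\begin{equation}\label{eq:goal}
\norm{h_\epsilon}_{L^2(B)/\R}=O(\epsilon)\quad\text{for every ball }B.
\end{equation}
If (H3) holds for $V$, this is Proposition \ref{prop:linear}. Suppose that it holds for $W$, and set $k_\epsilon:=(\psi_\epsilon-\psi_0)/\epsilon$. The two propositions, with the marginals exchanged, show that $\nabla k_\epsilon$ is locally bounded uniformly in small $\epsilon$. By \eqref{eq:gibbs},
\[
e^{h_\epsilon(x)/\epsilon}=\int e^{-D_0(x,y)/\epsilon-k_\epsilon(y)-W(y)}dy.
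\]
By \eqref{eq:third}, restricting the integral to $B(T_0(x),1)$ changes it by a factor $1+o(1)$. On that ball the functions $k_\epsilon+W$ are equi-Lipschitz. Laplace's method and \eqref{eq:MA} therefore give, locally uniformly,
\begin{equation}\label{eq:transfer}
\frac{h_\epsilon}\epsilon+\frac V2=\frac d2\log(2\pi\epsilon)-\Big(k_\epsilon+\frac W2\Big)\circ T_0+o(1).
\end{equation}
This implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:expansion})]
Let $k_\epsilon$ be as above and $c_\epsilon:=\int k_\epsilon\,d\nu$. Since $W$ is convex, $W\in L^2(\nu)$, and $k_\epsilon-c_\epsilon$ is bounded in $L^2(\nu)$ by Proposition \ref{prop:linear}. By \eqref{eq:int1} and \eqref{eq:int2} for $\psi_\epsilon$, it is locally bounded, and every sequence $\epsilon\to0$ has a subsequence along which $k_\epsilon-c_\epsilon\to k$ in $C^1_{\rm loc}$. The limit $k$ belongs to $L^2(\nu)$. We show that $k_*:=k+W/2$ is constant.

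Let $\xi\in C_c^\infty(\R^d)$ and $F:=(\nabla\xi)\circ\nabla\psi_0$. The marginal constraints give
\[
\int\Big(\int\xi\,d\pi^y-\xi(\nabla\psi_0(y))\Big)d\nu(y)=0.
\]
By \eqref{eq:third}, the points $y$ outside a large ball contribute $O(\epsilon^{3/2})$. Inside that ball we expand $\xi$ at $\nabla\psi_\epsilon(y)$ and use \eqref{eq:hess} and \eqref{eq:third} for $\psi_\epsilon$. The integrand is $\epsilon F\cdot\nabla k_\epsilon+\frac\epsilon2\dive F+o(\epsilon)$. Dividing by $\epsilon$ and integrating by parts, we find $\int F\cdot\nabla k_*\,d\nu=0$. With $\zeta=\xi\circ\nabla\psi_0$ and $A:=(\nabla^2\psi_0)^{-1}$, this reads
\[
\int A\nabla\zeta\cdot\nabla k_*\,d\nu=0.
\]
It holds for all $\zeta\in C_c^\infty(\R^d)$, and by density for all $\zeta\in C^1_c(\R^d)$. The matrix $A$ is positive definite, and it is bounded because $T_0$ is Lipschitz. Take $\zeta=\eta^2k_*$, where $\eta$ is a cutoff equal to $1$ on $B_R$ with $\abs{\nabla\eta}\leq1/R$. The Cauchy--Schwarz inequality gives
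\[
\int_{B_R}A\nabla k_*\cdot\nabla k_*\,d\nu\leq4\int k_*^2\,A\nabla\eta\cdot\nabla\eta\,d\nu\leq\frac C{R^2}\norm{k_*}^2_{L^2(\nu)}.
\]
Letting $R\to\infty$ shows that $k_*$ is constant.

By \eqref{eq:transfer}, $h_\epsilon/\epsilon+V/2\to0$ locally uniformly modulo constants. By \eqref{eq:goal} and Proposition \ref{prop:interior}, $\nabla h_\epsilon/\epsilon$ has a locally uniformly convergent subsequence along any sequence $\epsilon\to0$. The limit must be $-\nabla V/2$, which is the first claim.

For the second claim, the log-concave density $e^{-W}$ is bounded, and so is $e^{-V}$ by \eqref{eq:MA}. Hence (H2) holds. Integrating the logarithm of the density in \eqref{eq:gibbs} against $\pi_\epsilon$ gives $\int h_\epsilon\,d\mu+\epsilon c_\epsilon=\cC_0-\cC_\epsilon$. Under the stated normalization, Lemma \ref{lem:energy} yields $c_\epsilon=\frac d2\log\epsilon+O(1)$. Since $k_\epsilon-c_\epsilon$ is locally bounded, so is $h_\epsilon/\epsilon$ by \eqref{eq:transfer}.
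\end{proof}

\section{The perturbed Gaussian case}\label{sec:counter}

We now prove Theorem \ref{thm:counter}. On a distant ball, we let the density of $\mu$ and the displacement $T_0(x)-x$ oscillate in phase, with a wavelength that is a small multiple of $\ell$. Their product has a nonzero mean, which is a flux of mass of order $\ell$. The map $\nabla\phi_\epsilon$ is too smooth to follow the oscillation, so it has to produce this flux by a slowly varying correction. We will see that this correction cannot vanish on any open set outside the ball.

Let $\Gamma$ be the standard Gaussian density. Fix a nonzero $\chi\in C_c^\infty(B_1)$, and for $n\geq1$ set $\chi_n:=\chi(\cdot-4ne_2)$ and $Q_n:=\overline{B}(4ne_2,1)$. Given $a>0$ and a sequence with $0<\sigma_n\leq1/n$, define
\begin{equation}\label{eq:example}
\phi_0:=\frac{\abs x^2}2+a\sum_{n\geq1}\sigma_n^2\chi_n\sin\frac{x_1}{\sigma_n},\qquad\frac{d\mu}{dx}:=\Gamma+a\sum_{n\geq1}\sigma_n\partial_1\Big(\Gamma\chi_n\sin\frac{x_1}{\sigma_n}\Big),
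\end{equation}
and let $\nu$ be the image of $\mu$ under $T_0=\nabla\phi_0$. The measure $\mu$ has mass one. On $Q_n$ we have $\abs{x_1}\leq1$, $\abs x\leq5n$ and $\abs{T_0(x)-x}\leq Ca/n$. Consequently $\nabla^2\phi_0=I_d+O(a)$, $d\mu/dx=(1+O(a))\Gamma$ and $\Gamma\circ T_0=(1+O(a))\Gamma$. For small $a$ it follows that $d\nu/dy=(1+O(a))\Gamma$ as well. All these bounds are uniform in $(\sigma_n)$.

Fix $a$ so small that the bounds involving $\eta$ in Theorem \ref{thm:counter} hold. Then (H1) and (H2) hold, and $T_0$ is the Brenier map. It maps each $Q_n$ onto itself and is the identity elsewhere. Truncating the two sums gives the modification mentioned after Theorem \ref{thm:counter}. Since $D_0(x,y)\geq\frac14\abs{y-T_0(x)}^2$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:uniform}
\int\abs{\nabla h_\epsilon}^2d\mu\leq\int\abs{y-T_0(x)}^2d\pi_\epsilon\leq C\epsilon\qquad(0<\epsilon\leq1/2),
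\end{equation}
with $C$ independent of the sequence $(\sigma_n)$.

\begin{lem}\label{lem:smooth}
For each $n$ there is a constant $C_n$, independent of the sequence and of $\epsilon\leq1/2$, such that $\int_{Q_n}\big(\partial_1^2\phi_\epsilon+\ell\abs{\partial_1^3\phi_\epsilon}\big)dx\leq C_n$.
\end{lem}

\begin{proof}
Under $\pi^x$, the variable $Z:=(y_1-\partial_1\phi_\epsilon(x))/\ell$ satisfies $\EE Z^2=\partial_1^2\phi_\epsilon(x)$ and $\EE Z^3=\ell\,\partial_1^3\phi_\epsilon(x)$. So it suffices to bound $\int_{Q_n}\EE\abs Z^3dx$. For $j=1,2$ put
\[
\Lambda_j(x):=\ell^{-1}\big(\partial_1\phi_\epsilon(x+j\ell e_1)-\partial_1\phi_\epsilon(x-j\ell e_1)\big).
\]
By \eqref{eq:laplace} and convexity, $\EE e^{\pm Z}\leq e^{\Lambda_1}$. On $\{\abs Z>2\Lambda_1\}$ we have $\abs Z^3\leq Ce^{\abs Z/2}\leq Ce^{\abs Z-\Lambda_1}$. Therefore $\EE\abs Z^3\leq2\Lambda_1\partial_1^2\phi_\epsilon+C$.

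Convexity also gives $\Lambda_1(x)\leq\Lambda_2(x+t\ell e_1)$ for $\abs t\leq1$, while $\int_{-1}^1\partial_1^2\phi_\epsilon(x-t\ell e_1)\,dt=\Lambda_1(x)$. Hence
\[
\int_{Q_n}2\Lambda_1\partial_1^2\phi_\epsilon\,dx\leq\int_{-1}^1\int_{Q_n}\Lambda_2(x+t\ell e_1)\,\partial_1^2\phi_\epsilon(x)\,dx\,dt\leq\int_{Q_n+B_1}\Lambda_2\Lambda_1\,dx\leq\int_{Q_n+B_1}\Lambda_2^2\,dx.
\]
Finally, $\Lambda_2(x)\leq8+\ell^{-1}\sum_\pm\abs{\nabla h_\epsilon(x\pm2\ell e_1)}$, which is bounded in $L^2_{\rm loc}$ by \eqref{eq:uniform}.
\end{proof}

\begin{lem}\label{lem:lower}
Fix $n\geq1$, the numbers $\sigma_1,\dots,\sigma_{n-1}$, and a ball $B\subseteq B_{4n-2}$. There are $k,c>0$ such that, for all small $\epsilon$, the choice $\sigma_n=\sqrt\epsilon/k$ gives
\[
\norm{\nabla h_\epsilon}_{L^2(B)}\geq c\sqrt\epsilon,
\]
whatever the values of $\sigma_{n+1},\sigma_{n+2},\dots$
\end{lem}

\begin{proof}
Write $S:=\sin(x_1/\sigma_n)$ and $\Xi:=e^{x_1^2/2}\Gamma\chi_n$. An integration by parts and Lemma \ref{lem:smooth} give
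\[
\Big|\int\Xi S\,\partial_1^2\phi_\epsilon\,dx\Big|\leq\sigma_n\int\abs{\partial_1(\Xi\,\partial_1^2\phi_\epsilon)}dx\leq\frac{C_n'}k,
\]
with $C_n'$ independent of $k$. On $Q_n$ we have $\partial_1^2\phi_0=1-a\chi_nS+O(\sigma_n)$. So $\int\Xi S\,\partial_1^2\phi_0\,dx\to-c_0$ as $\epsilon\to0$, where $c_0:=\frac a2\int\Xi\chi_n\,dx>0$. We fix $k:=2C_n'/c_0$, so that, uniformly in the later $\sigma_j$,
\begin{equation}\label{eq:correlation}
\liminf_{\epsilon\to0}\int\Xi S\,\partial_1^2h_\epsilon\,dx\geq\frac{c_0}2.
\end{equation}

Suppose that the conclusion fails for this $k$. Then $\norm{\nabla h_\epsilon}_{L^2(B)}=o(\ell)$ along some sequence $\epsilon\to0$, for choices of the later $\sigma_j$ that may depend on $\epsilon$. The ball $\Omega:=B_{4n+2}$ contains $Q_1,\dots,Q_n$ and meets no other $Q_j$. By \eqref{eq:uniform}, along a subsequence $\nabla h_\epsilon/\ell$ converges weakly in $L^2(\Omega)$ to $\nabla h_*$, where $h_*\in H^1(\Omega)$ vanishes on $B$.

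Let $\tilde\phi$ and $\tilde\mu$ be given by \eqref{eq:example} with the sums stopped at $n-1$. They do not depend on $\epsilon$. For $\zeta\in C_c^\infty(\Omega)$ we have $\int(\zeta(y)-\zeta(T_0(x)))\,d\pi_\epsilon=0$. Taylor's formula and \eqref{eq:uniform} turn this into $\int_\Omega\nabla\zeta(T_0)\cdot\nabla h_\epsilon\,d\mu=O(\epsilon)$. Since $\abs{T_0-\nabla\tilde\phi}\leq C\ell$ on $\Omega$, and $\nabla\tilde\phi$ is the identity on $Q_n$, another use of \eqref{eq:uniform} gives
\begin{equation}\label{eq:weak}
\int_\Omega\nabla\zeta(\nabla\tilde\phi)\cdot\nabla h_\epsilon\,d\tilde\mu=-a\sigma_n\int_{Q_n}(\nabla\zeta\cdot\nabla h_\epsilon)\,\partial_1(\Gamma\chi_nS)\,dx+O(\epsilon).
\end{equation}

First take $\zeta$ supported in $\Omega\setminus Q_n$, divide by $\ell$, and pass to the limit. As $\nabla\tilde\phi$ is a diffeomorphism of $\Omega\setminus Q_n$, we find that $h_*$ is a weak solution of
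\[
\dive\Big(\frac{d\tilde\mu}{dx}\,(\nabla^2\tilde\phi)^{-1}\nabla h_*\Big)=0\quad\text{in }\Omega\setminus Q_n.
\]
This open set is connected, because $d\geq2$. A solution of a second-order elliptic equation with smooth coefficients on a connected open set vanishes identically if it vanishes on a ball \cite{Aro57}. Hence $h_*=0$ on $\Omega\setminus Q_n$.

Next take $\zeta$ with $\nabla\zeta=e^{x_1^2/2}e_1$ on $Q_n$. After division by $\ell$, the left side of \eqref{eq:weak} converges to $\int_{Q_n}e^{x_1^2/2}\Gamma\,\partial_1h_*\,dx$. This is zero, since $e^{x_1^2/2}\Gamma$ does not depend on $x_1$ and $h_*\in H^1(\Omega)$ is supported in $Q_n$. Integrating by parts, the right side of \eqref{eq:weak} equals
\[
a\sigma_n\int\Xi S\,(\partial_1^2h_\epsilon+x_1\partial_1h_\epsilon)\,dx+O(\epsilon)=\frac{a\ell}k\int\Xi S\,\partial_1^2h_\epsilon\,dx+O(\epsilon).
\]
Thus $\int\Xi S\,\partial_1^2h_\epsilon\,dx\to0$ along the subsequence, which contradicts \eqref{eq:correlation}.
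\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:counter})]
Choose balls $B^{(n)}\subseteq B_{4n-2}$ such that every ball with rational center and radius occurs infinitely often. We define $(\sigma_n)$ by induction. Given $\sigma_1,\dots,\sigma_{n-1}$, let $k$ and $c$ be provided by Lemma \ref{lem:lower} for $B^{(n)}$. Pick $\epsilon_n\leq1/n$ so small that the lemma applies, that $\sqrt{\epsilon_n}/k\leq1/n$, and that $\omega(\epsilon_n)\leq c/n$. Set $\sigma_n:=\sqrt{\epsilon_n}/k$. The resulting pair $(\mu,\nu)$ satisfies
\[
\norm{\nabla\phi_{\epsilon_n}-\nabla\phi_0}_{L^2(B^{(n)})}\geq n\,\omega(\epsilon_n)\sqrt{\epsilon_n}\qquad\text{for all }n.
\]
A compact set with nonempty interior contains a fixed ball that equals $B^{(n)}$ for infinitely many $n$, and the theorem follows.
\end{proof}

\end{document}
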